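# A Short Proof of the Probabilistic Bound on Stochastic Deviation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the deviation bound of Jafarpour, Liu and Chen for continuous-time stochastic systems. It assumes that the matrix measure of the drift Jacobian and the norm of the diffusion coefficient are bounded above, uniformly in the state. It concludes that, at a given time and with probability at least $1-\delta$, the state in $\mathbb R^n$ lies within an explicit distance of order $\sqrt{n+\log(1/\delta)}$ of the noise-free trajectory. The existing proofs propagate a moment generating function averaged over the sphere and then convert it into a bound on the norm. We divide the squared deviation by a solution of a scalar linear ODE and apply Itô's formula. The ODE is chosen so that the resulting drift compensates the martingale term, and the scalar exponential martingale inequality finishes the proof. This gives the full theorem, with the sharper constants of later work.

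**Index Terms.** Reachability analysis, stochastic deviation, exponential martingale

## I. Introduction

Safety guarantees for a noisy system often rest on an estimate of how far the noise can move the state from its nominal trajectory. Jafarpour, Liu and Chen [1] call this distance the *stochastic deviation*. They assume only an upper bound on the matrix measure of the drift Jacobian and a bound on the diffusion coefficient. Their main result [1, Theorem 1] bounds the deviation, with probability at least $1-\delta$, by a radius that grows like $\sqrt{\log(1/\delta)}$. The earlier mean-square method [2] gives only $\sqrt{1/\delta}$.

Previous approaches to bounds of this kind fall into two groups. The first uses the Averaged Moment Generating Function (AMGF), introduced by Altschuler and Talwar [3] and applied to this problem in [1]. Liu, Power and Chen [4] shortened the passage from the AMGF to a norm bound and improved the constants, using an inequality for Bessel functions. The AMGF also underlies the extensions to whole trajectories [5], time-varying metrics [6], and discrete-time multiplicative noise [7]. The second group treats related models by radial estimates. Thompson [8] considers Brownian motion with drift on a manifold, bounds all even moments of a distance function, and sums them with Laguerre polynomials. Pham, Mallein and Slotine [9] compare a class of nonlinear systems with Ornstein–Uhlenbeck processes.

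In this work we prove the theorem of [1], under its original assumptions, by applying Itô's formula to one quadratic function (Theorem 1). The other inputs are the mean value theorem and a scalar martingale inequality, whose short proof we include. The argument needs no averaging over directions, norm concentration lemma, induction on moments, or reduction to zero contraction rate. It gives the constants of [4], [6], which improve on those of [1].

The contribution is the proof, and its ingredients have precedents. Absorbing a quadratic variation into a negative drift is a standard route to exponential moments; see Cox, Hutzenthaler and Jentzen [10]. Time-dependent weights serve this purpose for stochastic iterations in [11], [12]. Berglund and Gentz [13] measure fluctuations against a positive solution of the variance equation. For Brownian motion itself, our exponential process is the normal mixture martingale of Robbins and Siegmund [14]. We have not found this direct argument in the literature on the bound of [1].

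Section II records two elementary facts, Section III states the problem, and Section IV reviews the existing proofs. Section V contains the new proof and some consequences. Section VI deduces the reachability theorem of [1].

## II. Preliminaries

### A. Notations

We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_P=\sqrt{x^{\mathsf T}Px}$ for positive definite $P$. The relation $A\preceq B$ means that $B-A$ is positive semidefinite. The closed ball of radius $r$ about the origin is $\mathcal B^n(r,0)$, and $\oplus$ is the Minkowski sum.

### B. Matrix Measure

The Euclidean matrix measure of $A\in\mathbb R^{n\times n}$ is
$$\mu(A)=\tfrac12\lambda_{\max}(A+A^{\mathsf T})=\max_{\|z\|=1}z^{\mathsf T}Az .$$

**Lemma II.1.** *If $F:\mathbb R^n\to\mathbb R^n$ is differentiable and $\mu(DF(z))\le c$ for all $z$, then for all $x,y$,*
$$(x-y)^{\mathsf T}(F(x)-F(y))\le c\|x-y\|^2 .$$

### C. Exponential Martingale Inequality

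**Lemma II.2.** *Let $W$ be an $m$-dimensional Wiener process. Let $h$ be a progressively measurable $\mathbb R^m$-valued process with $\int_0^t\|h_s\|^2ds<\infty$ almost surely, and set*
$$N_s=\int_0^s h_\tau^{\mathsf T}dW_\tau-\frac12\int_0^s\|h_\tau\|^2d\tau. \tag{1}$$
*Then for any $\delta\in(0,1)$, with probability at least $1-\delta$, we have $N_s\le\log(1/\delta)$ for all $s\in[0,t]$.*

Both lemmas are classical, and both are proved in the Appendix.

## III. Problem Statement

We compare a stochastic system in $\mathbb R^n$ with its noise-free version:
$$dX_t=f(X_t,u_t,t)\,dt+g_t(X_t)\,dW_t, \tag{2}$$
$$\dot x_t=f(x_t,u_t,t). \tag{3}$$
Here $W_t$ is an $m$-dimensional Wiener process and $u_t\in\mathcal U$ is a deterministic input. As in [1], the usual Lipschitz and linear growth conditions are understood. We use them only for the existence of solutions. Trajectories of (2) and (3) are *associated* if they share the initial state and the input.

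**Assumption 1.** There are locally integrable functions $c_t$ and $\sigma_t$ such that, for all $t\ge0$, $x\in\mathbb R^n$ and $u\in\mathcal U$,

(i) $\mu(D_xf(x,u,t))\le c_t$,

(ii) $g_t(x)g_t(x)^{\mathsf T}\preceq\sigma_t^2I_n$.

The rate $c_t$ may have either sign, and $g_t$ may be degenerate and depend on the state. Define
$$\psi_t=\int_0^tc_\tau\,d\tau,\qquad \Psi_t=e^{2\psi_t}\int_0^t\sigma_\tau^2e^{-2\psi_\tau}d\tau, \tag{4}$$
and, for $\varepsilon\in(0,1)$,
$$\varepsilon_1=\frac{2\log(1+2/\varepsilon)}{(1-\varepsilon)^2},\qquad \varepsilon_2=\frac{2}{(1-\varepsilon)^2}. \tag{5}$$

**Problem 1.** Give a direct proof of [1, Theorem 1]: under Assumption 1, for any $t>0$ and $\delta,\varepsilon\in(0,1)$, associated trajectories satisfy
$$\|X_t-x_t\|\le\sqrt{\Psi_t\big(\varepsilon_1n+\varepsilon_2\log(1/\delta)\big)} \tag{6}$$
with probability at least $1-\delta$.

## IV. Existing Proofs and Limitations

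### A. Expectation Bound

Applying Itô's formula to $\|X_t-x_t\|^2$ and taking expectations gives $\mathbb E\|X_t-x_t\|^2\le n\Psi_t$; see [2] and [1, Section IV]. Markov's inequality then yields the radius $\sqrt{n\Psi_t/\delta}$. Taking expectations discards the martingale term, whose quadratic variation carries the information about the tail.

### B. Proofs by the AMGF

To recover the tail, [1] replaces the quadratic function by $\Phi_{n,\lambda}(v)=\mathbb E_\ell\, e^{\lambda\ell^{\mathsf T}v}$, where $\ell$ is uniform on the unit sphere. The proof has six steps.

1. Show that $\Phi_{n,\lambda}$ is radial and nondecreasing in $\|v\|$ [1, Lemma V.2].
2. Deduce that a non-expanding drift does not increase it [1, Lemma V.3].
3. Bound $\mathbb E\,\Phi_{n,\lambda}(X_t-x_t)$ when $c_t\equiv0$, by the Fokker–Planck equation and Grönwall's inequality.
4. Rotate the deviation at random to obtain a sub-Gaussian vector [1, Lemma V.4].
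5. Bound the norm of that vector by an $\varepsilon$-net and a union bound [1, Lemma V.1].
6. Rescale the dynamics to treat general $c_t$.

The method of [4] replaces steps 4 and 5 by a pointwise lower bound on $\Phi_{n,\lambda}$ and an optimization over $\lambda$. The lower bound comes from an estimate for ratios of modified Bessel functions. Alternatively, step 5 can be done by the Gaussian averaging of Hsu, Kakade and Zhang [15]. Either way, steps 1–3 and 6 remain, and so does a separate conversion to a norm bound.

## V. Probabilistic Bound on Stochastic Deviation

In this section we solve Problem 1 by keeping the quadratic function together with its martingale term.

### A. Normalized Quadratic Energy

The natural scale of the squared deviation is $\Psi_s$, but it vanishes at $s=0$. We therefore start the ODE for $\Psi_s$ from a positive value. For $\kappa>0$ let
$$a_s=\Psi_s+\kappa e^{2\psi_s},\qquad\text{so that}\qquad \dot a_s=2c_sa_s+\sigma_s^2,\quad a_0=\kappa. \tag{7}$$
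If $\Psi_t<\infty$, then $a$ is positive and absolutely continuous on $[0,t]$, and the ODE holds almost everywhere. Dividing it by $a_s$ and integrating gives
$$\int_0^t\frac{\sigma_s^2}{a_s}\,ds=\log\frac{a_t}{\kappa}-2\psi_t=\log\frac{a_t}{a_t-\Psi_t}. \tag{8}$$
Our energy function is
$$V_s=\frac{\|X_s-x_s\|^2}{2a_s}.$$

### B. Theoretical Analysis

**Theorem 1.** *Let Assumption 1 hold, and let $X_t$ and $x_t$ be associated trajectories of (2) and (3). For any $t>0$ and $\delta,\theta\in(0,1)$, with probability at least $1-\delta$,*
$$\|X_t-x_t\|^2\le\frac{\Psi_t}{\theta}\Big(n\log\frac1{1-\theta}+2\log\frac1\delta\Big). \tag{9}$$
*In particular, for any $\varepsilon\in(0,1)$, the bound (6) holds with probability at least $1-\delta$.*

*Proof.* Write $v_s=X_s-x_s$, $\beta_s=f(X_s,u_s,s)-f(x_s,u_s,s)$ and $g_s=g_s(X_s)$. Then $dv_s=\beta_sds+g_sdW_s$ and $v_0=0$. By Lemma II.1, $v_s^{\mathsf T}\beta_s\le c_s\|v_s\|^2$.

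If $\Psi_t=\infty$, there is nothing to prove. If $\Psi_t=0$, there is no noise on $[0,t]$, so $e^{-2\psi_s}\|v_s\|^2$ is nonincreasing and $v_t=0$. Otherwise, choose $\kappa>0$ in (7) so that $a_t=\Psi_t/\theta$.

Put $h_s=g_s^{\mathsf T}v_s/a_s$. Itô's formula and (7) give
$$dV_s=\left[\frac{v_s^{\mathsf T}\beta_s-c_s\|v_s\|^2}{a_s}+\frac{\operatorname{tr}(g_sg_s^{\mathsf T})}{2a_s}-\frac{\sigma_s^2\|v_s\|^2}{2a_s^2}\right]ds+h_s^{\mathsf T}dW_s .$$
The first term in the bracket is nonpositive. Assumption 1(ii) gives
$$\operatorname{tr}(g_sg_s^{\mathsf T})\le n\sigma_s^2,\qquad \|h_s\|^2\le\frac{\sigma_s^2\|v_s\|^2}{a_s^2}.$$
Since $v$ is continuous, the second inequality also shows that $\int_0^t\|h_s\|^2ds<\infty$ almost surely. Thus, with $N$ as in (1),
$$dV_s\le\frac{n\sigma_s^2}{2a_s}\,ds+dN_s. \tag{10}$$
Integrating from $V_0=0$ and using (8), we obtain
$$V_t\le\frac n2\log\frac1{1-\theta}+N_t. \tag{11}$$
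By Lemma II.2, $N_t\le\log(1/\delta)$ with probability at least $1-\delta$. Multiplying (11) by $2a_t=2\Psi_t/\theta$ proves (9).

For (6), take $\theta=(1-\varepsilon)^2$. Then $1-\theta\ge\varepsilon$, so $\log\frac1{1-\theta}\le\log\frac1\varepsilon\le2\log(1+2/\varepsilon)$. ∎

**Remark V.1.** The two terms of the ODE (7) replace the steps listed in Section IV-B. The term $2c_sa_s$ cancels the expansion of the drift, so no rescaling is needed. The term $\sigma_s^2$ supplies the compensator $-\frac12\|h_s\|^2$ in (1). The dimension enters only through the trace. Since $V_t$ is a multiple of the squared norm, no conversion to a norm bound remains.

**Remark V.2.** With $\theta=\varepsilon^2$, the constants in (9) are those of [4, Theorem 2] and [6, Theorem 1].

This solves Problem 1. The rest of the section records by-products of the same computation.

### C. Extension to Whole Trajectories

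**Proposition 1.** *Let Assumption 1 hold with $\sigma_t^2$ locally integrable. Fix $\kappa>0$ and $\delta\in(0,1)$, and let $a_s$ be as in (7). With probability at least $1-\delta$, a given pair of associated trajectories satisfies*
$$\|X_s-x_s\|^2\le a_s\Big(n\log\frac{a_s}{\kappa e^{2\psi_s}}+2\log\frac1\delta\Big)\quad\text{for all }s\ge0. \tag{12}$$

*Proof.* The derivation of (10) is valid for every $\kappa>0$. Integrate (10) over $[0,s]$ and use (8). Lemma II.2 then gives the inequality for all $s\le T$ with probability at least $1-\delta$. These events decrease with $T$, so we may let $T\to\infty$. ∎

Given a horizon $T$ with $\Psi_T>0$, choose $\kappa$ so that $a_T=\Psi_T/\theta$. Since $e^{-2\psi_s}a_s$ is nondecreasing, for $s\le T$ the right side of (12) is at most
$$e^{2(\psi_s-\psi_T)}\,\frac{\Psi_T}{\theta}\Big(n\log\frac1{1-\theta}+2\log\frac1\delta\Big).$$
This recovers the Euclidean case of the tube in [6, Theorem 2]; see also [5]. We do not treat the refinements in those papers for strongly contracting systems over long horizons.

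### D. Extension to Weighted Norm

Let $P_t$ be positive definite and continuously differentiable in $t$. Replace conditions (i) and (ii) by
$$\dot P_t+P_t\,D_xf+(D_xf)^{\mathsf T}P_t\preceq2c_tP_t,\qquad P_t^{1/2}g_tg_t^{\mathsf T}P_t^{1/2}\preceq\sigma_t^2I_n,$$
for all states and inputs. Then Theorem 1 and Proposition 1 hold for $\|X_t-x_t\|_{P_t}$.

To see this, take $V_s=\|v_s\|_{P_s}^2/(2a_s)$ and $h_s=g_s^{\mathsf T}P_sv_s/a_s$. The three estimates behind (10) become
$$v_s^{\mathsf T}P_s\beta_s+\tfrac12v_s^{\mathsf T}\dot P_sv_s\le c_s\|v_s\|_{P_s}^2,\qquad \operatorname{tr}(g_s^{\mathsf T}P_sg_s)\le n\sigma_s^2,\qquad \|h_s\|^2\le\frac{\sigma_s^2\|v_s\|_{P_s}^2}{a_s^2}.$$
The first follows from the mean value theorem as in Lemma II.1, and the others follow from the condition on $g_t$. The rest of the proof is unchanged. This covers the constant weights of [1, Section V-D] and the time-varying weights of [6, Theorem 1].

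### E. Tightness of Probabilistic Bound

Suppose Assumption 1 holds and $0<\Psi_t<\infty$. The process $e^{N}$ is a positive local martingale, so $\mathbb E\,e^{N_t}\le1$ by Fatou's lemma. Hence (11) gives
$$\mathbb E\exp\Big(\frac{\theta\|X_t-x_t\|^2}{2\Psi_t}\Big)\le(1-\theta)^{-n/2},\qquad\theta\in(0,1). \tag{13}$$
For the linear system $dX_t=c_tX_tdt+\sigma_tdW_t$ with $m=n$, the vector $X_t-x_t$ is centered Gaussian with covariance $\Psi_tI_n$, and (13) is an equality. So (13) cannot be improved under Assumption 1. The radius in (9) is the Chernoff bound for this Gaussian example, which is larger than its exact quantile.

## VI. Probabilistic Reachable Set

The reachability result [1, Theorem 2] now follows by the separation argument of that paper.

**Theorem 2.** *Let Assumption 1 hold, and fix $t>0$ and $\delta,\varepsilon\in(0,1)$. Let $\overline{\mathcal R}_t$ contain every state that (3) can reach at time $t$ from a set $\mathcal X_0$ with inputs in $\mathcal U$. Let $r_{\delta,t}$ be the right side of (6). Then, for each initial state in $\mathcal X_0$ and each input with values in $\mathcal U$, with probability at least $1-\delta$,*
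$$X_t\in\overline{\mathcal R}_t\oplus\mathcal B^n(r_{\delta,t},0).$$

*Proof.* The associated trajectory satisfies $x_t\in\overline{\mathcal R}_t$. By Theorem 1, $X_t-x_t\in\mathcal B^n(r_{\delta,t},0)$ with probability at least $1-\delta$. ∎

## VII. Conclusion

Under the matrix measure and diffusion bounds of Assumption 1, a quadratic energy function suffices to prove the deviation bound of Jafarpour, Liu and Chen. After division by twice a positive solution of $\dot a=2c_ta+\sigma_t^2$, the squared deviation is at most an explicit deterministic term plus the logarithm of an exponential local martingale. The fixed-time bound, the trajectory bound and their weighted versions all follow from this inequality.

## Appendix

### A. Proof of Lemma II.1

Put $v=x-y$ and apply the mean value theorem to $r\mapsto v^{\mathsf T}F(y+rv)$ on $[0,1]$. For some $z$ on the segment from $y$ to $x$,
$$v^{\mathsf T}(F(x)-F(y))=v^{\mathsf T}DF(z)\,v\le c\|v\|^2. \qquad ∎$$

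### B. Proof of Lemma II.2

By Itô's formula, $Z=e^{N}$ satisfies $dZ_s=Z_sh_s^{\mathsf T}dW_s$. It is therefore a positive continuous local martingale with $Z_0=1$. Let $\rho$ be the first time in $[0,t]$ at which $Z$ reaches $1/\delta$, with $\rho=\infty$ if there is none. The process stopped at $\rho$ is bounded, so it is a martingale. Hence
$$1=\mathbb E\,Z_{t\wedge\rho}\ge\frac{\mathbb P(\rho\le t)}{\delta}.$$
Outside the event $\{\rho\le t\}$, we have $N_s<\log(1/\delta)$ on all of $[0,t]$. ∎
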